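# The Worst-Case Price of Uncertainty Estimation: A Separation Principle for Safety under Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters for input-constrained systems often act on an estimate of the disturbance. We determine the worst-case order of what this costs, relative to knowing the disturbance, when the dynamics are Lipschitz, the disturbance rate is bounded in Euclidean norm, and the state is measured with small bounded noise $\epsilon$. We construct an estimator whose output is an exact trajectory of the plant model. With it, any Lipschitz or sampled full-information controller remains safe for all time, provided that it tolerates an $O(\epsilon^{2/5})$ enlargement of the disturbance bounds and tightening of the safe set. The constant is independent of the controller. No causal scheme has a better exponent, even for a planar double integrator, although the disturbance can be estimated to within $O(\epsilon^{1/2})$. More generally, for Lipschitz triangular systems with $N$ blocks, the worst-case exponent is $2/(2N+1)$ for curved convex uncertainty sets, including ellipsoids of dimension at least two, and $1/N$ for polytopes.

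## I. Introduction

A controller with limited authority must anticipate disturbances in order to stay safe. Control barrier functions (CBFs) [1] and backup CBFs [2] enforce safety using a model of the plant, and disturbance observers [4] supply the part of that model which is unknown. The benefit depends on how well an estimated disturbance can stand in for a measured one.

Much is known about sufficient conditions. Estimation errors can be absorbed into the barrier inequality [6], [7], and backup CBFs have an adaptive version [5]. Feasibility under state estimation error has been established for bounded inputs without process disturbances [8] and for a class of systems with one unconstrained input [9]. High-gain observers approximately recover the trajectories of a given regular state feedback [10], [11]. The limits of estimation itself are also understood [12], [13]: with noise $\epsilon$, the best worst-case error for a rate-bounded disturbance has order $\epsilon^{1/2}$.

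Van Wijk et al. [3] combine backup CBFs with an estimator for a disturbance of bounded norm and rate. Their filter tightens the constraints according to the estimator's error bound. It assumes exact state measurements, and its quadratic program may become infeasible. This raises a question about all such designs: *how much of the safety available to a controller that knows the disturbance can be retained by one that estimates it?* One might expect the loss to have the order of the estimation error. We show that it can be of strictly larger order, and we find that order.

We measure the loss by the *reserve* that a full-information controller needs in its disturbance bounds and its clearance. For Lipschitz triangular systems with $N$ blocks, compact input and initial sets, and small bounded noise, we prove the following. The model of [3], with noise added, has $N=2$.

1. For every compact convex uncertainty set, a reserve $C\epsilon^{2/(2N+1)}$ suffices over an infinite horizon. For polytopes, $C\epsilon^{1/N}$ suffices. The controller is used unchanged, and $C$ does not depend on it (Theorem 3).
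2. In the worst case over plants, the first exponent is optimal for curved sets (Definition 1) and the second for polytopes. These bounds hold against all causal controllers (Theorem 4).
3. A planar double integrator with acceleration and disturbance rate in the same disc loses a margin of order exactly $\epsilon^{2/5}$ on a fixed horizon. With a square in place of the disc, the order is $\epsilon^{1/2}$ (Case Study 1).

The closest antecedent is Rote's pursuit game with imprecise target location [14]; see also [15]. At equal speeds, the distance grows like $t^{1/3}$ in the Euclidean plane and stays bounded for polyhedral norms. After rescaling, these are our exponents for a single integrator. The contrast between balls and polytopes, and the idea of repeated indistinguishable maneuvers, come from that literature. Running a controller on a simulated plant goes back to control with a guide [16], and treating an observer as a disturbed plant appears in [17]. We use a standard high-gain observer [18], and a scalar differentiator is followed by a rate limiter in [19]. To our knowledge, the exponents $2/(2N+1)$ for $N\ge2$, the treatment of general convex sets, and the sharp controller-independent transfer for nonlinear plants are new.

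Section II collects background. Section III develops the estimator, the separation principle and the lower bounds. Section IV gives two analytical case studies, and Section V concludes.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathcal B$ for the closed unit ball.

### A. Safety Filters under Disturbances

The motivating system is

$$\dot x=f(x)+g(x)u+d(t),\qquad y=x+v,\tag{1}$$

with $u\in\mathcal U$, $d\in\mathcal D$, $\dot d\in\mathcal V$ and $|v|\le\epsilon$. In [3], $\mathcal V=\delta_v\mathcal B$ and $\epsilon=0$. The goal is to remain in a safe set $\mathcal C_{\rm S}=\{h\ge0\}$.

A CBF filter selects the input nearest to a primary command subject to a differential inequality on a barrier. A backup CBF filter imposes such inequalities along the predicted flow of a backup controller. If $d$ were measured, either filter would be a feedback on $(x,d)$. We use nothing else about its construction.

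### B. Convex Sets

For a compact convex set $\mathcal V\subset\mathbb R^n$, the nearest-point projection $\Pi=\Pi_{\mathcal V}$ satisfies

$$\langle s-\Pi s,\;w-\Pi s\rangle\le0\qquad\text{for all }w\in\mathcal V.\tag{2}$$

The support function $\sigma(p)=\max_{w\in\mathcal V}\langle p,w\rangle$ is convex. Where it is differentiable, $\nabla\sigma(p)$ is the maximizer.

**Theorem 1** (Alexandrov; see [20, Thms. 13.2 and 13.51]). *For almost every $p$ there is a positive semidefinite matrix $Q(p)$ such that, as $e\to0$,*

$$\sigma(p+e)=\sigma(p)+\langle\nabla\sigma(p),e\rangle+\tfrac12e^\top Q(p)e+o(|e|^2),$$

*and $\nabla\sigma(p+e)=\nabla\sigma(p)+Q(p)e+o(|e|)$ along points of differentiability.*

**Definition 1.** The set $\mathcal V$ is *curved* if $Q\ne0$ on a set of positive measure.

Balls and ellipsoids of dimension at least two are curved, even when they lie in a proper subspace. Polytopes are not.

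## III. Main Results

Consider a state $z=(z_1,\dots,z_N)\in(\mathbb R^n)^N$ with dynamics

$$\dot z=Sz+F(z,u)+Ew,\qquad y=z_1+v,\qquad z(0)\in\mathcal Z_0,\tag{3}$$

where $Sz=(z_2,\dots,z_N,0)$ and $Ew=(0,\dots,0,w)$. The signals $u\in\mathcal U$, $w\in\mathcal V$ and $v\in\epsilon\mathcal B$ are measurable, and $\epsilon>0$ is known.

**Assumption 1.** The sets $\mathcal U$ and $\mathcal Z_0$ are nonempty and compact. The map $F$ is locally Lipschitz. Its block $F_i$ depends only on $(z_1,\dots,z_i,u)$ and is globally $L$-Lipschitz in $(z_1,\dots,z_i)$, uniformly over $u\in\mathcal U$. The set $\mathcal V\neq\{0\}$ is compact and convex, with $0$ in its relative interior.

*Remark 1.* System (1) is the case $z=(x,d)$, $F_1=f+gu$, $F_2=0$, $w=\dot d$. Larger $N$ covers unmeasured velocities and bounds on higher derivatives of $d$. The condition on the origin can be arranged by moving a constant from $w$ to $F_N$.

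Let $M$ bound $|\dot z|$ on $[0,1]$ over all trajectories of (3).

A *full-information controller* is a $\mathcal U$-valued law of one of two kinds. It may be a locally Lipschitz feedback $k(z,t)$. It may also be a sampled law with any period $\Delta>0$, whose value on $[j\Delta,(j+1)\Delta)$ is an arbitrary function of $z|_{[0,j\Delta]}$. An *output-feedback controller* is any causal map from $y$ to a measurable $\mathcal U$-valued input for which the closed loop has a unique solution on every interval $[0,t)$.

Fix a safe set $\mathcal C_{\rm S}\subset\mathbb R^{Nn}$ and a set $\mathcal A\subset\mathbb R^{Nn}$ expressing prior knowledge. For (1), $\mathcal A=\mathbb R^n\times\mathcal D$.

**Definition 2** (Reserve). A full-information controller is *safe with reserve $r$* if every closed-loop trajectory from $\mathcal Z_0$ with $w\in\mathcal V+r\mathcal B$ satisfies, for all $t\ge0$,

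$$z([0,t])\subset\mathcal A+r\mathcal B\quad\Longrightarrow\quad z(t)+r\mathcal B\subset\mathcal C_{\rm S}.$$

An output-feedback controller is *safe* if this holds with $r=0$ for every admissible noise.

### A. Model-Consistent Estimators

An accurate estimate may still move in ways that the plant cannot, and a controller near saturation has no authority left to respond. We therefore ask for more than accuracy.

**Definition 3.** An estimate $\hat z$ is *$r$-model-consistent* on an interval if, on that interval, $|\hat z-z|\le r$ and $\hat z$ solves the differential equation in (3) with the same input and some disturbance $\hat w\in\mathcal V+r\mathcal B$.

Our estimator is a cascade of an observer, a limiter and a copy of the plant:

$$\dot{\tilde z}_i=(S\tilde z)_i+F_i(\tilde z,u)+\tbinom Ni\lambda^i(y-\tilde z_1),\qquad i=1,\dots,N,\tag{4a}$$

$$\dot q=F_N(\tilde z,u)+\omega,\qquad \omega=\kappa\big(\lambda(\tilde z_N-q)\big)+\tilde z_N-q,\tag{4b}$$

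$$\dot{\hat z}=S\hat z+F(\hat z,u)+E\hat w,\qquad \hat w=\omega+K(z^q-\hat z).\tag{4c}$$

Here $z^q=(\tilde z_1,\dots,\tilde z_{N-1},q)$ and $K\chi=\sum_{i=1}^N\binom N{i-1}\mu^{N-i+1}\chi_i$. The gain $\mu\ge1$ will depend only on $N$ and $L$. We set $\lambda=\epsilon^{-\beta}$ and consider two designs.

- **General design**, for any $\mathcal V$: $\beta=2/(2N+1)$ and $\kappa=\Pi_{\mathcal V}$. Then $\lambda^N\epsilon=\lambda^{-1/2}$.
- **Polytopic design**, for a polytope $\mathcal V$: $\beta=1/N$ and $\kappa$ is given by Lemma 2(b). Then $\lambda^N\epsilon=1$.

**Example 1.** For (1) with $\mathcal V=\delta_v\mathcal B$, the general design is

$$\begin{aligned}
\dot{\tilde x}&=f(\tilde x)+g(\tilde x)u+\tilde d+2\lambda(y-\tilde x),&\dot{\tilde d}&=\lambda^2(y-\tilde x),\\
\dot q&=\Pi_{\delta_v\mathcal B}\big(\lambda(\tilde d-q)\big)+\tilde d-q,\\
\dot{\hat x}&=f(\hat x)+g(\hat x)u+\hat d,&\dot{\hat d}&=\dot q+\mu^2(\tilde x-\hat x)+2\mu(q-\hat d).
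\end{aligned}$$

Its gain $\lambda=\epsilon^{-2/5}$ is lower than the gain $\epsilon^{-1/2}$ that one would choose for accuracy.

Suppose that (4) is started at a time $t_0$ at which

$$|\Gamma_\lambda(z-\tilde z)|\le C_0/\lambda,\qquad|z-\hat z|\le C_0/\lambda,\qquad q=\tilde z_N,\tag{5}$$

where $\Gamma_\lambda=\operatorname{diag}(\lambda^{N-1}I,\dots,\lambda I,I)$. Section III-B shows how to arrange this. In this subsection $\epsilon$ is sufficiently small, and all constants depend only on $N,L,\mathcal V,C_0$. All bounds hold for every $t\ge t_0$ and every $u,w,v$.

For any $\lambda\ge1$ we have $|e|\le|\Gamma_\lambda e|$, and triangularity gives

$$\Gamma_\lambda S=\lambda S\Gamma_\lambda,\qquad|\Gamma_\lambda(F(z,u)-F(z',u))|\le\sqrt N L\,|\Gamma_\lambda(z-z')|.\tag{6}$$

The first lemma separates the observer's lag, which respects the set $\mathcal V$, from the rest of its error.

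**Lemma 1.** *We have $|z-\tilde z|\le C/\lambda$. Moreover, there is an absolutely continuous $\bar z$ with*

$$\dot{\bar z}=F_N(z,u)+\bar w,\qquad\bar w\in\mathcal V,\qquad|\bar z-z_N|\le C/\lambda,$$

*such that $\theta=\lambda(\tilde z_N-\bar z)$ satisfies*

$$|\theta(t)|\le C\big(\mathrm e^{-\lambda(t-t_0)/2}+\lambda^N\epsilon\big).\tag{7}$$

*Proof.* Put $\zeta=\Gamma_\lambda(z-\tilde z)$. By (6),

$$\dot\zeta=\lambda A\zeta+Ew+\psi,\qquad|\psi|\le\sqrt NL|\zeta|+C\lambda^N\epsilon,$$

where $(A\zeta)_i=(S\zeta)_i-\binom Ni\zeta_1$. The only eigenvalue of $A$ is $-1$, so $\|\mathrm e^{\tau A}\|\le C\mathrm e^{-\tau/2}$. Since $\lambda^N\epsilon\le1$, variation of constants gives

$$\sup_{[t_0,t]}|\zeta|\le\frac C\lambda\Big(1+\sup_{[t_0,t]}|\zeta|\Big).$$

For large $\lambda$ this yields $|\zeta|\le C/\lambda$. As $1/\lambda\le\lambda^N\epsilon$ in both designs, it follows that $|\psi|\le C\lambda^N\epsilon$.

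Let $\dot\zeta^0=\lambda A\zeta^0+Ew$ with $\zeta^0(t_0)=0$. Then $|\zeta^0|\le C/\lambda$, and $\lambda|\zeta-\zeta^0|$ is bounded by the right side of (7). Set $\bar z=z_N-\zeta^0_N$, so that $\theta=\lambda(\zeta_N^0-\zeta_N)$. Since $\dot\zeta^0_N=w-\lambda\zeta_1^0$, the equation for $\bar z$ holds with $\bar w=\lambda\zeta^0_1$.

The transfer function from $w$ to $\bar w$ is $\lambda^N/(s+\lambda)^N$. Its impulse response is nonnegative with integral one. Hence $\bar w(t)$ is an average of past values of $w$ and of $0$, and it lies in $\mathcal V$. ∎

Next we bound the authority that the limiter loses when its argument is perturbed by $\theta$. The loss is quadratic in general and can be eliminated for polytopes. Part (a) uses nearest-point projection much as Dudley [21] does to approximate convex sets. Part (b) plays the role of Rote's polyhedral strategy [14].

**Lemma 2.** *(a) For all $s,\theta\in\mathbb R^n$ and $w\in\mathcal V$,*

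$$\langle s-\Pi s,\;w-\Pi(s+\theta)\rangle\le|\theta|^2/4.$$

*(b) Let $\mathcal V=\{w\in\operatorname{span}\mathcal V:\langle a_j,w\rangle\le1\ \forall j\}$ be a polytope, with finitely many $a_j\in\operatorname{span}\mathcal V$, and let $\gamma(s)=\max_j\langle a_j,s\rangle$. For each $\bar\theta>0$ there are $R>0$ and a locally Lipschitz $\kappa:\mathbb R^n\to\mathcal V$ such that*

$$|\theta|\le\bar\theta,\quad\langle a_j,s\rangle=\gamma(s)\ge R\quad\Longrightarrow\quad\langle a_j,\kappa(s+\theta)\rangle=1.$$

*Proof.* For (a), write $s'=s+\theta$. Applying (2) at $s$ and then at $s'$ gives

$$\langle s-\Pi s,w-\Pi s'\rangle\le\langle s-\Pi s,\Pi s-\Pi s'\rangle\le\big\langle(s-\Pi s)-(s'-\Pi s'),\,\Pi s-\Pi s'\big\rangle.$$

The last two vectors sum to $-\theta$, and $\langle a,b\rangle\le|a+b|^2/4$. Part (b) is proved in Appendix A. ∎

In the polytopic design we take $\bar\theta$ to be the uniform bound supplied by (7). This bound does not depend on $\kappa$.

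**Lemma 3.** *In both designs, $|q-z_N|\le C/\lambda$ and $\omega\in\mathcal V+(C/\lambda)\mathcal B$.*

*Proof.* Put $s=\lambda(\bar z-q)$. Then $\omega=\kappa(s+\theta)+(s+\theta)/\lambda$, so by Lemma 1 it suffices to bound $s$. We have $|s(t_0)|\le C$ and

$$\dot s=\lambda\big(\bar w-\kappa(s+\theta)\big)-s+b,\tag{8}$$

where $b=\lambda(F_N(z,u)-F_N(\tilde z,u))-\theta$ satisfies $|b|\le C$.

For the general design, let $\phi=\operatorname{dist}(s,\mathcal V)$. The gradient of $\phi^2$ is $2(s-\Pi s)$, and (2) with $w=0$ gives $\langle s-\Pi s,s\rangle\ge\phi^2$. Lemma 2(a) therefore yields

$$\frac{d}{dt}\phi^2\le-\phi^2+|b|^2+\frac\lambda2|\theta|^2.\tag{9}$$

Because $\lambda(\lambda^N\epsilon)^2=1$, (7) gives $\lambda|\theta|^2\le C(1+\lambda\mathrm e^{-\lambda(t-t_0)})$. The transient term has bounded integral, so $\phi\le C$.

For the polytopic design, at almost every time $\frac d{dt}\gamma(s)=\langle a_j,\dot s\rangle$ for a maximizing index $j$. When $\gamma(s)\ge R$, Lemma 2(b) and $\langle a_j,\bar w\rangle\le1$ give $\frac d{dt}\gamma(s)\le-\gamma(s)+C$. This bounds the component of $s$ in $\operatorname{span}\mathcal V$. The orthogonal component obeys $\dot s^\perp=-s^\perp+b^\perp$ and is also bounded. ∎

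*Remark 2.* Inequality (9) explains the exponent. The lag costs $1/\lambda$, while noise costs authority of order $(\lambda^N\epsilon)^2$. These balance at $\lambda=\epsilon^{-2/(2N+1)}$.

**Theorem 2.** *Let Assumption 1 and (5) hold. There is $\mu=\mu(N,L)$ such that, in either design and for all sufficiently small $\epsilon$, the estimate $\hat z$ is $C\epsilon^\beta$-model-consistent on $[t_0,\infty)$.*

*Proof.* Let $z^\sharp=(z_1,\dots,z_{N-1},q)$. By Lemmas 1 and 3, the vectors $z,\tilde z,z^q,z^\sharp$ are within $O(1/\lambda)$ of one another. Hence

$$\dot z^\sharp=Sz^\sharp+F(z^\sharp,u)+E\omega+O(1/\lambda),$$

and $\chi=z^\sharp-\hat z$ satisfies

$$\dot\chi=(S-EK)\chi+F(z^\sharp,u)-F(\hat z,u)+O\big((1+\|K\|)/\lambda\big).$$

We have $\Gamma_\mu(S-EK)\Gamma_\mu^{-1}=\mu A'$, where $A'$ is independent of $\mu$ and has the single eigenvalue $-1$. Apply (6) with $\mu$ in place of $\lambda$. Since $\chi(t_0)=O(1/\lambda)$, variation of constants gives

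$$\sup_{[t_0,t]}|\Gamma_\mu\chi|\le\frac{C_\mu}\lambda+\frac{C_NL}\mu\sup_{[t_0,t]}|\Gamma_\mu\chi|,$$

where $C_N$ depends only on $N$ and $C_\mu$ is independent of $\lambda$ and $t$. Fix $\mu=\max\{1,2C_NL\}$. Then $|\chi|\le C/\lambda$, so both $\hat z-z$ and $K(z^q-\hat z)$ are $O(1/\lambda)$. Lemma 3 and (4c) complete the proof. ∎

The nonlinearity in (4b) is needed even when the plant is linear.

**Proposition 1.** *Let $F=0$, $\mathcal Z_0=\{0\}$ and $\epsilon\le1$. If a linear map $y\mapsto\hat z$ is $r$-model-consistent on $[0,1]$ for all admissible $w,v$, then $r\ge c\,\epsilon^{1/(N+1)}$, where $c=c(N,\mathcal V)>0$. The map may be time-varying or noncausal.*

*Proof.* See Appendix B. ∎

### B. A Separation Principle for Safety

The initial state, including the initial disturbance in (1), is known only to lie in $\mathcal Z_0$. A short observation period is enough to obtain (5).

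**Lemma 4.** *Let $t_0=1/\lambda$, with $\epsilon$ sufficiently small. Suppose two trajectories $z,z'$ of (3) have the same input and satisfy $|z_1-z_1'|\le2\epsilon$ on $[0,t_0]$. Then $|\Gamma_\lambda(z-z')|\le C/\lambda$ on $[0,t_0]$, where $C=C(N,L,\mathcal V)$.*

*Proof.* See Appendix C. ∎

**Theorem 3** (Separation principle). *Let Assumption 1 hold. Take $\beta=2/(2N+1)$, or $\beta=1/N$ if $\mathcal V$ is a polytope. There are $C,\epsilon_0>0$, depending only on $N,L,M,\mathcal V$, such that the following holds for $\epsilon\le\epsilon_0$ and $r=C\epsilon^\beta$.*

*For every full-information controller $\pi$ there is an output-feedback controller whose every trajectory $z$ satisfies*

$$\sup_{t\ge0}|z(t)-\hat z(t)|\le r,$$

*where $\hat z$ is a closed-loop trajectory of $\pi$ that starts in $\mathcal Z_0$ and has disturbance in $\mathcal V+r\mathcal B$. In particular, if $\pi$ is safe with reserve $r$, then the output-feedback controller is safe.*

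*Proof.* Apply a fixed $u_0\in\mathcal U$ on $[0,t_0)$, where $t_0=1/\lambda$. At time $t_0$, select by a fixed rule a trajectory $z'$ of (3) with input $u_0$ and $|y-z'_1|\le\epsilon$ on $[0,t_0)$. One exists, because the true trajectory qualifies. Set $\tilde z(t_0)=z'(t_0)$ and $q(t_0)=z'_N(t_0)$. Define $\hat z$ on $[0,t_0]$ by simulating the closed loop of $\pi$ from $z'(0)$ with zero disturbance.

On $[0,t_0]$ we have $|\hat z-z'|\le2M/\lambda$. With Lemma 4, this gives $|z-\hat z|\le C_0/\lambda$ on $[0,t_0]$, and (5) holds at $t_0$, for some $C_0=C_0(N,L,M,\mathcal V)$.

For $t\ge t_0$, run (4) and apply the input that $\pi$ produces from $\hat z$. For either kind of $\pi$, the closed loop is an ordinary differential equation that is locally Lipschitz in the state between sampling times. Its solution is unique, and it is global by Assumption 1 and the bounds above. By Theorem 2, $|z-\hat z|\le r$ and $\hat w\in\mathcal V+r\mathcal B$. By construction, $\hat z$ is a closed-loop trajectory of $\pi$ on all of $[0,\infty)$.

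Finally, suppose $\pi$ has reserve $r$ and $z([0,t])\subset\mathcal A$. Then $\hat z([0,t])\subset\mathcal A+r\mathcal B$, and so $z(t)\in\hat z(t)+r\mathcal B\subset\mathcal C_{\rm S}$. ∎

*Remark 3.* Feasibility transfers along with safety. Suppose that $\pi$ solves a CBF or backup CBF program which is feasible along its own trajectories under the enlarged bounds. Under output feedback the program is evaluated only along such trajectories, so it remains feasible. Its constraints need no estimation-error terms.

*Remark 4.* In the general design, the estimates involve $\mathcal V$ only through $\max_{w\in\mathcal V}|w|$, and all matrices act identically on the $n$ coordinates. The constants thus have no further dependence on $n$.

On a finite horizon, the result can be stated without enlarging the disturbance bounds. For system (1), define the *margin* of a controller as the infimum of $\min_{[0,T]}h(x(t))$ over admissible initial conditions, disturbances and noises. Let $\mathcal J_0$ and $\mathcal J_\epsilon$ be the suprema of the margin over full-information and output-feedback controllers, respectively.

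**Corollary 1.** *Let (1) satisfy Assumption 1 with $\mathcal V=\delta_v\mathcal B$. Let $\mathcal D$ be closed and convex, $\mathcal Z_0\subset\mathbb R^n\times\mathcal D$, and $h$ Lipschitz. For each $T>0$ and all sufficiently small $\epsilon$,*

$$\mathcal J_\epsilon\ge\mathcal J_0-C_T\,\epsilon^{2/5}.$$

*Proof.* On $[0,T]$, the trajectories of a locally Lipschitz feedback are uniformly approximated by those of its sampled versions. It therefore suffices to treat a sampled $\pi$.

Take $r$ from Theorem 3 and define a sampled controller $\pi'$ as follows. Given a history $(\hat x,\hat d)$, it forms

$$\check d(t)=\Pi_{\mathcal D}\Big(\hat d(0)+\frac{\delta_v}{\delta_v+r}\big(\hat d(t)-\hat d(0)\big)\Big),$$

simulates (1) under $\pi$ from $\check x(0)=\hat x(0)$ with disturbance $\check d$, and outputs the simulated input. Apply Theorem 3 to $\pi'$.

Projection is nonexpansive, so $\check d$ is $\delta_v$-Lipschitz. Thus $(\check x,\check d)$ is an admissible trajectory of $\pi$, and $h(\check x)$ is at least the margin of $\pi$ on $[0,T]$. Since $d\in\mathcal D$, we also have $|\check d-d|\le(1+t)r$, and hence $|\check d-\hat d|\le(2+t)r$. The trajectories $\check x$ and $\hat x$ share their input and initial state, so Grönwall's inequality gives $|\check x-\hat x|\le(2+T)T\mathrm e^{LT}r$. Together with $|x-\hat x|\le r$, this proves the claim. ∎

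### C. Fundamental Limits

We now show that both exponents are forced by the chain of integrators

$$\dot z=Sz+E(w-u),\qquad y=z_1+v,\qquad z(0)=0,\qquad\mathcal U\subset\mathcal V+\eta\mathcal B.\tag{10}$$

Here $\mathcal V$ is as in Assumption 1, and $\eta\ge0$ is the controller's excess authority. Put $\beta_*=2/(2N+1)$ if $\mathcal V$ is curved, and $\beta_*=1/N$ otherwise.

Fix an output-feedback controller and a step $\ell>0$. Let $\mathcal R_j$ be the set of values of $z_N(j\ell)$ over all admissible piecewise continuous $w,v$. This set is nonempty and bounded.

**Lemma 5.** *Let $m\in\mathcal R_j$ and $w_\pm\in\mathcal V$ with $|w_+-w_-|\ell^N\le2\epsilon$. Then there is a single $\bar u\in\mathcal V+\eta\mathcal B$ such that both points $m+\ell(w_\pm-\bar u)$ lie in $\mathcal R_{j+1}$.*

*Proof.* Take signals that produce $m$, and continue them for one step with $w=(w_++w_-)/2$ and $v=0$. Let $\bar u$ be the average input during that step. Now replace this continuation by

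$$w=w_\pm,\qquad v(t)=\mp\frac{(t-j\ell)^N}{N!}\,\frac{w_+-w_-}2.$$

This noise is admissible and exactly cancels the change in $z_1$. The same pair $(y,u)$ therefore solves the new closed loop, and by uniqueness it is the solution. ∎

One such step produces an error of order $\epsilon^{1/N}$. When $\mathcal V$ is curved, the errors of many steps accumulate. We prove this by following the Gaussian width of $\mathcal R_j$.

**Lemma 6.** *For every $T>0$ there are $c,\epsilon_0>0$, depending only on $N,\mathcal V,T$, with the following property. If $\epsilon\le\epsilon_0$ and $\eta\le c\epsilon^{\beta_*}$, then for every output-feedback controller of (10) some admissible $w,v$ give*

$$\max_{[0,T]}|z_1|>c\,\epsilon^{\beta_*}.$$

*Proof.* We first find signals and a time $t_1\le T/2$ with

$$|z_N(t_1)|\ge c_1\epsilon^{\beta_*}.\tag{11}$$

If $\mathcal V$ is not curved, fix distinct $w_\pm\in\mathcal V$ and let $\ell=(2\epsilon/|w_+-w_-|)^{1/N}$. By Lemma 5, $\mathcal R_1$ contains two points at distance $\ell|w_+-w_-|$, which gives (11).

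If $\mathcal V$ is curved, let $\ell=\epsilon^{2/(2N+1)}$ and $\alpha=\sqrt\ell$, so that $\alpha\ell^N=\epsilon$. Let $p,e$ be independent standard Gaussian vectors in $\mathbb R^n$ and put $p_\pm=p\pm\alpha e$. Almost surely $\sigma$ is differentiable at $p$ and $p_\pm$. Define

$$\mathcal G=\big\{|\nabla\sigma(p_+)-\nabla\sigma(p_-)|\le2\alpha\big\},\qquad X_\alpha=\Big(\frac{\sigma(p_+)+\sigma(p_-)}2-\sigma(p)\Big)\mathbf 1_{\mathcal G}\ge0.$$

Along any sequence $\alpha\to0$, Theorem 1 shows that $X_\alpha/\alpha^2\to\frac12e^\top Q(p)e$ almost surely on the event $\{|Q(p)e|<1\}$. By Fatou's lemma,

$$\liminf_{\alpha\to0}\frac{\mathbb EX_\alpha}{\alpha^2}\ge\frac12\,\mathbb E\big[e^\top Q(p)e\;\mathbf 1_{\{|Q(p)e|<1\}}\big].$$

The right side is positive because $\mathcal V$ is curved. Hence $\mathbb EX_\alpha\ge2c_0\ell$ for some $c_0>0$ and all small $\epsilon$.

Let $H_j$ be the support function of $\mathcal R_j$. Choose $w_\pm=\nabla\sigma(p_\pm)$ on $\mathcal G$, and $w_+=w_-=\nabla\sigma(p)$ off $\mathcal G$. In both cases Lemma 5 applies, and

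$$\tfrac12\big(\langle p_+,w_+\rangle+\langle p_-,w_-\rangle\big)=\sigma(p)+X_\alpha.$$

Pair the two points from Lemma 5 with $p_+$ and $p_-$, and average. Using $\langle p,\bar u\rangle\le\sigma(p)+\eta|p|$ and taking the supremum over $m\in\mathcal R_j$, we obtain

$$\tfrac12\big(H_{j+1}(p_+)+H_{j+1}(p_-)\big)\ge H_j(p)+\ell\,(X_\alpha-\eta|p|).$$

Put $W_j=\mathbb EH_j(p)$. Each of $p_\pm$ has the law of $\sqrt{1+\ell}\,p$, and $\mathbb E|p|\le\sqrt n$. Thus, when $\eta\sqrt n\le c_0\ell$,

$$\sqrt{1+\ell}\;W_{j+1}\ge W_j+c_0\ell^2,\qquad W_0=0.$$

It follows that $W_j\ge c_0\ell^2j\,\mathrm e^{-j\ell/2}$. For $\ell\le T/4$ and $j=\lfloor T/(2\ell)\rfloor$, this is at least $c_0(T/4)\mathrm e^{-T/4}\ell$. Since $W_j\le\sqrt n\sup_{m\in\mathcal R_j}|m|$, we obtain (11).

It remains to pass from $z_N$ to $z_1$. Let $a=z_N(t_1)/|z_N(t_1)|$. After $t_1$, use $v=0$ and a constant $w$ with $\langle a,w\rangle=\sigma(a)$. Then $\langle a,\dot z_N\rangle\ge-\eta$. If $\eta T\le c_1\epsilon^{\beta_*}$, we get $\langle a,z_N\rangle\ge c_1\epsilon^{\beta_*}/2$ on $[t_1,t_1+T/2]$.

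Because $z_N=z_1^{(N-1)}$, the $(N-1)$-th forward difference of $\langle a,z_1\rangle$ at $t_1$ with step $\tau=T/(2N)$ is at least $\tau^{N-1}c_1\epsilon^{\beta_*}/2$. It is also at most $2^{N-1}\max_{[0,T]}|z_1|$. A sufficiently small $c$ meets all the requirements. ∎

**Theorem 4** (Sharpness). *For every $N$, every $\mathcal V$ as in Assumption 1 and every $T>0$, there are $c,C_1,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $r=c\epsilon^{\beta_*}$. Consider (10) with $\mathcal A=\mathbb R^{Nn}$, $\mathcal C_{\rm S}=\{|z_1|\le C_1r\}$, and any compact convex $\mathcal U$ satisfying*

$$\mathcal V+C_1r\mathcal B\subset\mathcal U\subset\mathcal V+2C_1r\mathcal B.$$

*Some Lipschitz full-information feedback is safe with reserve $r$, but no output-feedback controller guarantees $z(t)\in\mathcal C_{\rm S}$ on $[0,T]$.*

*Proof.* Let $\xi=\sum_{i=1}^N\binom{N-1}{i-1}z_i$ and

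$$u=\Pi_{\mathcal V}(\xi/r)+\xi+\sum_{i=1}^{N-1}\tbinom{N-1}{i-1}z_{i+1}.$$

Write $w\in\mathcal V+r\mathcal B$ as $\bar w+rb$ with $\bar w=\Pi_{\mathcal V}w$ and $|b|\le1$. Then $s=\xi/r$ solves (8) with $\lambda=1/r$, $\kappa=\Pi_{\mathcal V}$, $\theta=0$ and $s(0)=0$. By (9), $|\xi|\le Cr$.

Since $(d/dt+1)^{N-1}z_1=\xi$ with zero initial data, $|z|\le Cr$. For a suitable $C_1=C_1(N,\mathcal V)$ we therefore have $u\in\mathcal V+C_1r\mathcal B$ and $|z_1|+r\le C_1r$. Composing the feedback with $\Pi_{\mathcal U}$ leaves these trajectories unchanged and gives a controller with reserve $r$.

For the second assertion, apply Lemma 6 with $\eta=2C_1r$, taking $c$ so small that $2C_1c$ is at most the constant of that lemma. ∎

These plants have $L=0$ and uniformly bounded $M$. Theorems 3 and 4 therefore match up to constants for every curved set and every polytope. The set $\mathcal U$ in Theorem 4 may itself be chosen as a polytope, depending on $\epsilon$.

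## IV. Examples

**Case Study 1.** A planar vehicle holds its position in an unknown current:

$$\dot x_1=x_2+d,\qquad\dot x_2=u,\qquad|d|\le\delta_d,\qquad u,\dot d\in\mathcal V.$$

Here $x_1,x_2,d\in\mathbb R^2$ start at zero, the state is measured with noise $\epsilon$, and $\mathcal V$ is a disc or a square centered at the origin. For fixed $T$, let $\mathcal E(\epsilon)$ be the infimum over output-feedback controllers of the worst-case excursion $\max_{[0,T]}|x_1|$.

With full information the corresponding infimum is zero. Indeed, holding $u$ at minus the average of $\dot d$ over the previous sampling interval gives $|x_2+d|=O(\Delta)$. With output feedback,

$$\mathcal E(\epsilon)=\Theta(\epsilon^{2/5})\ \text{ for the disc},\qquad\mathcal E(\epsilon)=\Theta(\epsilon^{1/2})\ \text{ for the square}.\tag{12}$$

For the upper bounds, note that $x_2=\int u$ is known. Apply Lemma 3 to $z=(x_1,d)$ with input $x_2$ and $t_0=0$, and set $u=-\Pi_{\mathcal V}\omega$. Since $\dot q=\omega$, we have $|x_2+q|\le Ct/\lambda$ and $|q-d|\le C/\lambda$. Integration gives $|x_1|\le C_T\epsilon^\beta$.

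For the lower bounds, $z=(x_1,x_2+d)$ obeys (10) with $N=2$, $\eta=0$ and input $-u$. The measurement of $x_2$ does not affect Lemma 5, because both continuations have the same $x_2$. Apply Lemma 6 on a horizon short enough that $|d|\le\delta_d$ holds automatically, and keep $d$ constant afterwards. This proves (12).

For both sets, a difference quotient over a window $\sqrt\epsilon$ estimates $d$ to within $O(\sqrt\epsilon)$. For the disc, then, no fixed multiple of the optimal estimation error is a sufficient clearance as $\epsilon\to0$.

The disc problem is an instance of (1) in $\mathbb R^4$, with a Euclidean rate bound and $\mathcal D$ a two-dimensional disc. Hence the exponent in Corollary 1 is sharp. The reserve in Theorem 3 is sharp within class (1) as well. Enlarging $\mathcal D$ and the rate bound by $r$ adds at most $2r$ to the disturbance acting on $z_2$, so the construction of Theorem 4 applies with $2r$ in place of $r$.

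**Case Study 2.** The planar quadrotor of [3] satisfies Assumption 1 for any compact initial set, because its thrust is bounded. Suppose a Lipschitz or sampled backup CBF filter has been designed for it with the wind treated as measured, and that the wind rate is bounded in Euclidean norm.

With noisy measurements of the whole state, Theorem 3 preserves safety if the filter has reserve $C\epsilon^{2/5}$. Feasibility transfers as in Remark 3. If only position and pitch are measured, take $z_1$ to be the configuration, $z_2$ its velocity and $z_3$ the disturbance acceleration. Then $N=3$, and a reserve $C\epsilon^{2/7}$ suffices. Componentwise rate bounds improve these orders to $\epsilon^{1/2}$ and $\epsilon^{1/3}$. We do not claim lower bounds for this particular plant.

## V. Conclusion

For Lipschitz triangular systems with small bounded measurement noise, one estimator transfers the safety and feasibility of any Lipschitz or sampled full-information controller that has enough reserve. The worst-case reserve has order $\epsilon^{2/(2N+1)}$ for curved uncertainty sets and $\epsilon^{1/N}$ for polytopes. For vector disturbances with a Euclidean rate bound, it exceeds the optimal estimation error by an unbounded factor.

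The lower bounds use adversarial noise and plants with little spare authority, so individual plants may lose less. The optimal constants remain open. For convex sets that are neither curved nor polytopes, our results only place the reserve between the two orders.

## Appendix

### A. Proof of Lemma 2(b)

Let $\vartheta=\bar\theta\max_j|a_j|$. For each vertex $\nu$ of $\mathcal V$ define

$$m_\nu(s)=\Big(\gamma(s)-\max_{i:\langle a_i,\nu\rangle<1}\langle a_i,s\rangle-2\vartheta\Big)_+,\qquad\kappa(s)=\frac{\sum_\nu m_\nu(s)\,\nu}{\max\{1,\sum_\nu m_\nu(s)\}}.$$

The index set in the inner maximum is nonempty because $\mathcal V$ is bounded. The map $\kappa$ is locally Lipschitz, and it takes values in $\mathcal V$ because $0\in\mathcal V$. Let $\rho$ be the least positive value of $1-\langle a_i,\nu\rangle$, and put $R=\vartheta+(n+1)(1+2\vartheta)/\rho$.

Suppose $\langle a_j,s\rangle=\gamma(s)\ge R$, and let $s'=s+\theta$ with $|\theta|\le\bar\theta$. Then $\gamma(s')-\langle a_j,s'\rangle\le2\vartheta$, so $m_\nu(s')=0$ unless $\langle a_j,\nu\rangle=1$. It remains to show that $\sum_\nu m_\nu(s')\ge1$.

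By Carathéodory's theorem, the projection of $s'$ onto $\operatorname{span}\mathcal V$ is $\gamma(s')$ times a convex combination of at most $n+1$ vertices. Let $\nu$ have weight at least $1/(n+1)$. For every $i$ with $\langle a_i,\nu\rangle<1$,

$$\gamma(s')-\langle a_i,s'\rangle\ge\frac{\rho\,\gamma(s')}{n+1}\ge\frac{\rho(R-\vartheta)}{n+1}=1+2\vartheta.$$

Thus $m_\nu(s')\ge1$. ∎

### B. Proof of Proposition 1

Choose a unit vector $e$ and $\rho>0$ with $\pm\rho e\in\mathcal V$. The signal $\Lambda[y]=\langle e,\dot{\hat z}_N\rangle$ is linear in $y$. Let $y^0$ be the noise-free output for a constant $w$ with $\langle e,w\rangle=\sigma(e)$. Model consistency gives

$$\int_0^1\Lambda[y^0]\,dt\ge\sigma(e)-2r,\qquad\Lambda[y^0]\pm\Lambda[v]\le\sigma(e)+r\quad\text{a.e.}$$

for every admissible noise $v$. Hence $\int_0^1|\Lambda[v]|\,dt\le3r$.

Fix a smooth, nonzero, $1$-periodic function $\varphi$ that vanishes near $0$, with $|\varphi|\le1$ and $|\varphi^{(N)}|\le\rho$. Put $a=\max|\varphi^{(N-1)}|>0$. If $r>a/4$ there is nothing to prove. Otherwise let $k=\lfloor a/(4r)\rfloor\ge a/(8r)$.

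The signal $y^k=k^{-N}\varphi(kt)e$ is a noise-free output, and its $\langle e,z_N\rangle$ changes by $a/k$ within each of $k$ periods. Therefore

$$\int_0^1|\Lambda[y^k]|\,dt\ge a-2rk\ge a/2.$$

The signal $v=\epsilon k^Ny^k$ is an admissible noise, so $\epsilon k^Na/2\le3r$. This gives $r^{N+1}\ge c\epsilon$. ∎

### C. Proof of Lemma 4

Let $\zeta=\Gamma_\lambda(z-z')$ and $m=\max_{[0,t_0]}|\zeta|$. By (6), $|\dot\zeta-\lambda S\zeta|\le C(1+m)$. Hence, on $[0,t_0]$,

$$\zeta(t)=\mathrm e^{\lambda tS}\zeta(0)+O\big((1+m)/\lambda\big).$$

The first block of $\mathrm e^{\tau S}\zeta(0)$ is the polynomial $\sum_{i=1}^N\zeta_i(0)\tau^{i-1}/(i-1)!$. Since $|\zeta_1|\le2\lambda^{N-1}\epsilon\le2/\lambda$, this polynomial is $O((1+m)/\lambda)$ for $\tau\in[0,1]$. By interpolation at $N$ fixed points, so are its coefficients. Therefore $m\le C(1+m)/\lambda$, which gives $m\le C/\lambda$ for large $\lambda$. ∎
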